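# Fault-Tolerant Facility Location with Submodular Penalties: An Approximation Ratio below e/(e−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time algorithm for the metric fault-tolerant facility location problem with submodular penalties. Its approximation ratio is less than $e/(e-1)-10^{-5}<1.582$. The connectivity requirements are arbitrary, and the penalty function is given by a value oracle. This improves Kamiyama's ratio $3H_R$, where $R$ is the largest requirement, and the later ratio $2.27$. The same guarantee holds for every non-negative, finite-valued L$^\natural$-convex penalty function.

## 1 Introduction

The approximability of the metric facility location problem was settled recently. Guha and Khuller [8] ruled out ratios below $\alpha_*\approx1.463$ under a standard complexity assumption, and Li [15] obtained $1.488$. Hajiaghayi, Mahdian and Mirrokni [11], building on [18], reached $\alpha_*$.

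In the fault-tolerant variant, due to Jain and Vazirani [13], each client needs a prescribed number of distinct open facilities. Byrka, Srinivasan and Swamy [2] gave a $1.725$-approximation algorithm for arbitrary requirements.

In the variant with submodular penalties, due to Hayrapetyan, Swamy and Tardos [12], a set of clients may be rejected at a submodular price. Du, Lu and Xu [4] obtained the ratio $3$ combinatorially, and Li, Du, Xiu and Xu [16] obtained $2$. The latter paper also turns an LP-based $\alpha$-approximation for a covering problem into a $(1-e^{-1/\alpha})^{-1}$-approximation for its version with submodular penalties.

Kamiyama [14] combined the two variants and proved the ratio $3H_R$, where $H_R$ is the harmonic number of the largest requirement. He asked for a constant ratio and for an extension to more general discrete convex penalties. The best earlier ratio that we know of is $2.27$, due to Guo and Li [9]. This is also the value of the above formula at $\alpha=1.725$.

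We prove a ratio less than $e/(e-1)-10^{-5}$ for metric connection costs, arbitrary requirements, and any non-negative, finite-valued L$^\natural$-convex penalty given by a value oracle (Theorem 5). This class contains the penalties of [14]. The ratio is also smaller than those of [2] and [16] for the two special cases. The margin $10^{-5}$ is not optimized. Its interest is that the reduction of [16] gives $e/(e-1)$ even when $\alpha=1$. We do not reach $\alpha_*$, and, unlike [14], we use the ellipsoid method.

Several ingredients come from earlier work. Random penalty thresholds appear in [6, 16], and the analysis of a random scaling factor through distance profiles follows [15]. Ordering clusters by a radius plus an average distance comes from [3, 1]. Unit demands and unit bundles were used for fault tolerance in [20, 10]. Our sampling is a form of dependent rounding [19, 2], whose negative dependence is studied in [5].

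We add three things.

- We compare the sampling with independent choices from whole bundles, even when bundles share facilities.
- We order the bundles by an exponentially weighted key. This bounds the cost of a client by a sum over its unit demands, although these need distinct facilities.
- We give a second way to scale the fractional solution, which uses the metric to save opening cost.

**Organization.** Section 2 defines the problem and its relaxation. Section 3 describes the algorithm, and Section 4 proves its guarantee. Section 5 lists open questions.

**Notation.** For a vector $u$ and a set $B$, let $u(B):=\sum_{i\in B}u_i$. We write $(a)_+:=\max\{a,0\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. Floors and ceilings of vectors are taken componentwise. We put
$$g(p):=(1-p)e^{p}\qquad(0\le p\le1).$$
This function is decreasing, $g(1)=0$, and $1-p\le g(p)\le1$.

## 2 Problem Formulation

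An instance has a finite set $F$ of facilities with opening costs $f_i\ge0$, and a finite set $D$ of clients with integer requirements $1\le r_j\le|F|$. (Clients with requirement zero can be deleted.) The connection costs $c_{ij}\ge0$ satisfy
$$c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}\qquad(i,i'\in F,\ j,j'\in D).\tag{1}$$
A penalty function $h$ assigns a finite non-negative value to each integer vector $d$ with $0\le d\le r$. It is given by a value oracle. All data are rational, and the input size includes a bound on the encoding length of the values of $h$.

A *feasible assignment* $(X,d,\varphi)$ consists of a set $X\subseteq F$, such a vector $d$, and sets $\varphi(j)\subseteq X$ with $|\varphi(j)|=r_j-d_j$. Its cost is
$$\xi(X,d,\varphi):=\sum_{i\in X}f_i+\sum_{j\in D}\sum_{i\in\varphi(j)}c_{ij}+h(d).$$
Let OPT be the minimum cost.

We assume that $h$ is *L$^\natural$-convex*, that is,
$$h(d)+h(d')\ge h(\lceil(d+d')/2\rceil)+h(\lfloor(d+d')/2\rfloor)$$
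for all $d,d'$. For a real vector $z$ with $0\le z\le r$, define
$$\bar h(z):=\int_0^1h(\lfloor z+(t,\dots,t)\rfloor)\,dt.\tag{2}$$
We use two standard facts [17, Chapter 7].

- If $h$ is L$^\natural$-convex, then its piecewise linear interpolation $\bar h$ is convex.
- The Lovász extension of a submodular function, restricted to an integer box, is L$^\natural$-convex.

In [14], $h$ is the Lovász extension of a monotone submodular function vanishing on the empty set. Hence that problem is a special case of ours.

Our relaxation is
$$\begin{aligned}\min\quad&\sum_if_iy_i+\sum_{i,j}c_{ij}x_{ij}+\bar h(z)\\ \text{s.t.}\quad&\sum_ix_{ij}+z_j=r_j,\quad z_j\ge0&&(j\in D),\\&0\le x_{ij}\le y_i\le1&&(i\in F,\ j\in D).\end{aligned}\tag{3}$$

**Lemma 1.** *The optimal value $\mathrm{OPT}_{\rm LP}$ of (3) is at most $\mathrm{OPT}$. A rational optimal solution can be found in polynomial time.*

*Proof.* The first claim holds because $\bar h=h$ on integer vectors. The function $\bar h$ is affine on each simplex obtained by fixing a unit cube and an order of the coordinates within it. Given $z$, sorting finds such a simplex containing $z$, and $|D|+1$ oracle calls give the affine piece. By convexity, this piece supports $\bar h$ at $z$. Thus the epigraph of $\bar h$ has polynomial facet complexity and a polynomial-time separation oracle, and the ellipsoid method applies [7]. ∎

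## 3 Algorithm

Fix an optimal solution $(x,y,z)$ of (3), and put
$$t_0:=0.367875,\qquad\varepsilon:=10^{-7}.$$
Let $B_j(\delta):=\{i\in F\mid c_{ij}\le\delta\}$. For $k\le|X|$, the cost of connecting $j$ to its $k$ nearest facilities in $X$ is
$$c_j(X,k):=\int_0^\infty\bigl(k-|X\cap B_j(\delta)|\bigr)_+\,d\delta.\tag{4}$$
For a threshold $t\in(0,1]$, client $j$ will receive
$$k_j(t):=\lfloor r_j-z_j+1-t\rfloor$$
connections. The vector $k(t)$ takes at most $|D|+1$ values.

### 3.1 Rounding a vector

The randomized procedure ROUND takes a rational vector $u\in[0,1]^F$.

**Step R1.** Let $O:=\{i\mid u_i=1\}$. Let $v$ equal $u$ outside $O$ and $0$ on $O$. Set $v':=v$.

**Step R2.** Construct *bundles* $w_1,\dots,w_N$ by repeating the following while $v'(F)\ge1$.

- **(a)** Each client $j$ proposes the vector $w\le v'$ with $w(F)=1$ obtained by taking the mass of $v'$ greedily in non-decreasing order of $c_{ij}$. With $M:=\max\{c_{ij}\mid w(i)>0\}$, the *key* of the proposal is
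$$M+\int_0^Mg\bigl(w(B_j(\delta))\bigr)\,d\delta.$$
- **(b)** The next bundle $w_s$ is a proposal whose key is at most $1+\varepsilon$ times the minimum. Let $i_s$ be the last facility from which it takes positive mass. Set $v':=v'-w_s$.

If $0<v'(F)<1$ at the end, form one more bundle $w_N$ from $v'$ and a dummy facility $i_N$ of mass $1-v'(F)$. The dummy belongs to no ball.

**Step R3.** Let $A_s$ be the support of $w_s$ without $i_s$, and let $\pi_s:=\sum_{s'>s}w_{s'}(i_s)$. Set $S_{N+1}:=\emptyset$. For $s=N,\dots,1$, do the following.

- **(a)** Draw $a_s\in A_s$ with probability proportional to $w_s$. Independently, toss a coin that shows heads with probability $w_s(i_s)/(1-\pi_s)$.
- **(b)** Let $e_s:=i_s$ if the coin shows heads and $i_s\notin S_{s+1}$. Otherwise let $e_s:=a_s$. Set $S_s:=S_{s+1}\cup\{e_s\}$.

**Step R4.** Output $X:=O\cup(S_1\cap F)$.

The bundles sum to $v$ on $F$, and every facility, including the dummy, has total bundle mass less than one. Hence $A_s\ne\emptyset$ and the coin is well defined. A key lies in $[M,2M]$, so Step R2(b) needs $g$ only to constant precision.

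### 3.2 Two scalings

For $\tau\in[t_0,1]$, the *uniform scaling* is
$$u^\tau_i:=\min\{1,y_i/\tau\}.$$

For $\tau\in[t_0,2/3]$, we also define a *repaired scaling* $\hat u^\tau$. Let
$$B'_j(\delta):=\{i\in B_j(\delta)\mid0<y_i<2/3\}.$$
Call $B'_j(\delta)$, with center $j$ and radius $\delta\in\{c_{ij}\mid i\in F\}$, an *isolated ball* if
$$y(B'_j(\delta))\ge t_0\qquad\text{and}\qquad y(B'_j(5\delta))<2/3.$$

Having a common facility is an equivalence relation on isolated balls. To see transitivity, suppose that one of three isolated balls meets the other two. Let $j$ and $\delta$ be the center and radius of a ball of largest radius among the three. By (1), all three lie in $B'_j(5\delta)$. Since $2t_0>2/3$, no two of them are disjoint.

To obtain $\hat u^\tau$, start with $\frac32y$. In each class that contains a ball of $y$-mass at least $\tau$, select such a ball of smallest radius, and add $1-\frac32\tau$ to its cheapest facility. Finally, truncate all entries at one.

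### 3.3 The main algorithm

**Step 1.** Solve (3).

**Step 2.** Consider each multiple $\tau$ of $\varepsilon$ in $[t_0,1]$, each scaling $u$ defined for $\tau$, and each vector $k\in\{k(t)\mid\tau\le t\le1\}$.

- **(2-a)** Derandomize ROUND on $u$ for the objective $f(X)+\sum_jc_j(X,k_j)$, as in Lemma 2(d) below.
- **(2-b)** Connect each client $j$ to its $k_j$ nearest facilities in the resulting set $X$, and set $d:=r-k$.

**Step 3.** Output the cheapest assignment found.

## 4 Analysis

Let $\mathrm{FC}:=\sum_if_iy_i$ and $\mathrm{CC}:=\sum_{i,j}c_{ij}x_{ij}$. We cut the fractional connection of each client into unit slices. For $\ell=1,\dots,r_j$, define
$$Y_j(\delta):=\sum_{i\in B_j(\delta)}x_{ij},\qquad Y_{j\ell}(\delta):=\min\{1,(Y_j(\delta)-\ell+1)_+\},\qquad\mu_{j\ell}:=Y_{j\ell}(\infty).$$
Then $\ell\le k_j(t)$ if and only if $t\le\mu_{j\ell}$. In that case, let $R_{j\ell}(t)$ be the least $\delta$ with $Y_{j\ell}(\delta)\ge t$. We have
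$$\mathrm{CC}=\sum_{j,\ell}\int_0^\infty\bigl(\mu_{j\ell}-Y_{j\ell}(\delta)\bigr)\,d\delta=\sum_{j,\ell}\int_0^{\mu_{j\ell}}R_{j\ell}(t)\,dt.\tag{5}$$
For $0\le p\le\mu$, define
$$\Psi_t(p,\mu):=e^{-p/t}-e^{-\mu/t}+\begin{cases}e^{-\mu/t}\bigl(2+g(p/t)\bigr)&\text{if }p<t,\\0&\text{if }p\ge t.\end{cases}$$

Let $\tau(t):=\varepsilon\lfloor t/\varepsilon\rfloor$. For $t\ge t_0$ we have $\tau(t)\ge\max\{t_0,t-\varepsilon\}$. Hence every non-negative non-increasing function $G$ on $[t_0,t_1]$ satisfies
$$\int_{t_0}^{t_1}G(\tau(t))\,dt\le\varepsilon G(t_0)+\int_{t_0}^{t_1}G(t)\,dt.\tag{6}$$

The next three lemmas are proved in Sections 4.1–4.3.

**Lemma 2.** *Let $X$ be the output of ROUND on $u$, and let $j$ be a client.*

*(a) We have $\Pr[i\in X]=u_i$ for every $i\in F$, and always $|X|\ge\lfloor u(F)\rfloor$.*

*(b) If $u(B_j(\delta_\ell))\ge\ell$ for $\ell=1,\dots,k$, then $\mathbb E\,c_j(X,k)\le3(1+\varepsilon)\sum_{\ell=1}^k\delta_\ell$.*

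*(c) If $t\in(0,1]$ and $u_i\ge\min\{1,y_i/t\}$ for every $i$, then*
$$\mathbb E\,c_j(X,k_j(t))\le(1+\varepsilon)\sum_{\ell\le k_j(t)}\int_0^\infty\Psi_t\bigl(Y_{j\ell}(\delta),\mu_{j\ell}\bigr)\,d\delta.$$

*(d) Given integers $0\le k_j\le u(F)$ for all clients, an outcome for which $f(X)+\sum_jc_j(X,k_j)$ is at most its expectation can be found deterministically in polynomial time.*

**Lemma 3.** *If $t_0\le\mu\le1$ and $0\le p\le\mu$, then*
$$\int_{t_0}^\mu\Psi_t(p,\mu)\,dt\le0.9949\,(\mu-p).$$

**Lemma 4.** *(a) If $\tau\in[t_0,2/3]$, $t\in[\tau,1]$ and $\ell\le k_j(t)$, then $\hat u^\tau\bigl(B_j(5R_{j\ell}(t))\bigr)\ge\ell$.*

*(b) We have $\int_{t_0}^{2/3}\sum_if_i\hat u_i^{\tau(t)}\,dt\le0.5544\,\mathrm{FC}$.*

**Theorem 5.** *Suppose that the connection costs satisfy (1), and that $h$ is a non-negative, finite-valued L$^\natural$-convex function given by a value oracle. Then the main algorithm is deterministic, runs in polynomial time, and outputs a feasible assignment with*
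$$\xi(X,d,\varphi)\le\frac{\mathrm{OPT}_{\rm LP}}{1-t_0}\le\Bigl(\frac e{e-1}-10^{-5}\Bigr)\mathrm{OPT}.$$

*Proof.* We first check that $u(F)\ge k_j$ in Step 2. For $\hat u^\tau$, this follows from Lemma 4(a). For $u^\tau$, suppose that exactly $b<k_j$ entries equal one. Since $y(F)\ge k_j-1+\tau$, the other entries sum to at least $(k_j-1+\tau-b)/\tau\ge k_j-b$. Feasibility and the running time now follow from Lemma 1 and Lemma 2(a), (d).

Let $\lambda:=1/3000$. For $t\in[t_0,1]$, consider the assignments computed for $\tau(t)$ and $k(t)$. If $t>2/3$, give weight one to the assignment from the uniform scaling. Otherwise give it weight $1-\lambda$, and give weight $\lambda$ to the assignment from the repaired scaling. The integral over $t$ of the weighted cost is at least $(1-t_0)\,\xi(X,d,\varphi)$. By Lemma 2(d), we may bound this integral using the expected costs of ROUND.

*Penalty cost.* For almost all $t$, we have $r_j-k_j(t)=\lfloor z_j+t\rfloor$ for every $j$. By (2) and $h\ge0$, the penalties contribute at most $\bar h(z)$.

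*Connection cost.* By Lemma 2(c), Lemma 3 and (5), the uniform scalings contribute at most $0.9949(1+\varepsilon)\mathrm{CC}$. By Lemma 2(b), Lemma 4(a) and (5), the repaired scalings contribute at most $15\lambda(1+\varepsilon)\mathrm{CC}$. The sum is $0.9999(1+\varepsilon)\mathrm{CC}\le\mathrm{CC}$.

*Opening cost.* By Lemma 2(a), Lemma 4(b) and (6), the contribution is at most FC times
$$\frac\varepsilon{t_0}+\ln\frac1{t_0}-\lambda\Bigl(\ln\frac2{3t_0}-0.5544\Bigr)\le3\cdot10^{-7}+(1+1.21\cdot10^{-5})-\frac{0.04}{3000}<1.$$

Therefore $(1-t_0)\,\xi(X,d,\varphi)\le\mathrm{FC}+\mathrm{CC}+\bar h(z)=\mathrm{OPT}_{\rm LP}$. Finally, $1/(1-t_0)<1.581966$ and $e/(e-1)>1.581976$. ∎

### 4.1 Proof of Lemma 2

**Part (a).** Bundle $w_s$ exhausts the facilities in $A_s$, so they occur in no later bundle. Hence $e_s\notin S_{s+1}$, and $|S_s|=N-s+1$.

We claim that $e_s$ has distribution $w_s$. If this holds for all larger indices, then $\Pr[i_s\in S_{s+1}]=\pi_s$, and so $\Pr[e_s=i_s]=w_s(i_s)$. The remaining probability is spread over $A_s$ in proportion to $w_s$. This proves the claim, and (a) follows.

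The other parts need two more lemmas. The first concerns the sampling.

**Lemma 6.** *Let $B\subseteq F$, and let $\lambda_1,\dots,\lambda_m\ge0$ have sum at most $v(B)$. Suppose that some indices $\ell$ with $\lambda_\ell\ge1$ are assigned pairwise distinct bundles. Let $p_\ell$ be the mass in $B$ of the bundle assigned to $\ell$, and let $p_\ell:=0$ if there is none. Then*
$$\mathbb E\bigl(m-|S_1\cap B|\bigr)_+\le\sum_{\ell=1}^me^{-\lambda_\ell}g(p_\ell).$$

*Proof.* We first prove the following by downward induction on $s$.

(∗) If $\Pr[i\in S_s]>0$, then $S_s\setminus\{i\}$ given $i\in S_s$ is stochastically dominated, under inclusion, by $S_s$ given $i\notin S_s$.

The statement is vacuous for $s=N+1$. Write $T:=S_{s+1}$. Let $T^0$ and $T^1$ be distributed as $T$ given $i_s\notin T$ and $i_s\in T$, respectively. By induction, we can couple them so that $T^1\subseteq T^0\cup\{i_s\}$. (If $\pi_s=0$, then $T^1$ does not occur below.) There are three cases.

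- Let $i\notin A_s\cup\{i_s\}$. For fixed $a_s$ and coin, the map $T\mapsto S_s$ preserves inclusion and commutes with deleting $i$. Also, $i\in S_s$ exactly when $i\in T$. So (∗) is inherited from $T$.
- Let $i=i_s$. Given $i\notin S_s$, the set $S_s$ is distributed as $T^0\cup\{a_s\}$. Given $i\in S_s$, the set $S_s\setminus\{i\}$ is a mixture of $T^0$ and $(T^1\setminus\{i_s\})\cup\{a_s\}$. Both are contained in $T^0\cup\{a_s\}$.
- Let $i\in A_s$. The event $e_s\ne i_s$ is independent of $a_s$. Let $T'$ be distributed as $T$ given this event, so $T'$ is a mixture of $T^0$ and $T^1$. Given $i\in S_s$, the set $S_s\setminus\{i\}$ is distributed as $T'$. Given $i\notin S_s$, the set $S_s$ is a mixture of $T^0\cup\{i_s\}$ and of $T'$ with one element added. Both dominate $T'$.

This proves (∗).

Next let $\psi$ be a convex function on the integers, and let $\Delta\psi(n):=\psi(n+1)-\psi(n)$. Put $P(T):=\Pr[e_s\in B\mid T]$, which depends only on whether $i_s\in T$. Then
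$$\mathbb E\,\psi(|S_s\cap B|)=\mathbb E\,\psi(|T\cap B|)+\mathbb E\bigl[P(T)\,\Delta\psi(|T\cap B|)\bigr].$$
Compare the case $i_s\in T$ with the case $i_s\notin T$. If $i_s\notin B$, then in the former case $P(T)$ is at least as large, while $|T\cap B|$ is stochastically smaller by (∗). If $i_s\in B$, then $P(T)$ is at most as large, while $|T\cap B|=(N-s)-|T\setminus B|$ is stochastically larger by (∗). Either way, the two factors in the last expectation have non-positive covariance. Thus
$$\mathbb E\,\psi(|S_s\cap B|)\le\mathbb E\,\psi(|T\cap B|+Z_s),$$
where $Z_s$ is an independent Bernoulli variable of mean $w_s(B)$. The function $n\mapsto\mathbb E\,\psi(n+Z_s)$ is again convex, so iteration gives
$$\mathbb E\bigl(m-|S_1\cap B|\bigr)_+\le\mathbb E\bigl(m-Z_1-\dots-Z_N\bigr)_+.$$

Replace the variable $Z_s$ of each unassigned bundle by a Poisson variable of the same mean. This cannot decrease the expectation of a convex function, since on the non-negative integers such a function lies above the line through its values at $0$ and $1$. The Poisson variables have total mean $v(B)-\sum_\ell p_\ell\ge\sum_\ell(\lambda_\ell-p_\ell)$. We split their sum into independent Poisson variables of means $\lambda_\ell-p_\ell$ and a remainder.

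Give index $\ell$ its Poisson variable, together with the Bernoulli variable of its bundle if it has one. The shortfall below $m$ is at most the number of indices whose variables all vanish. For index $\ell$, this has probability $(1-p_\ell)e^{-(\lambda_\ell-p_\ell)}=e^{-\lambda_\ell}g(p_\ell)$. ∎

The second lemma concerns the positions of the bundles. Fix a client $j$, and put $U(\delta):=v(B_j(\delta))$. For an integer $1\le n\le v(F)$, let $Q_n$ be the least $\delta$ with $U(\delta)\ge n$.

**Lemma 7.** *There are distinct bundles $V_n$, for $1\le n\le v(F)$, none containing the dummy, such that $\omega_n(\delta):=V_n(B_j(\delta))$ satisfies*
$$\int_{Q_n}^\infty g(\omega_n(\delta))\,d\delta\le(1+\varepsilon)\int_0^{Q_n}\Bigl(1+g\bigl((U(\delta)-n+1)_+\bigr)\Bigr)d\delta.$$

*Proof.* Let $V_n$ be the earliest bundle, other than $V_1,\dots,V_{n-1}$, with positive mass in $B_j(Q_n)$. It exists because $U(Q_n)\ge n$.

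Just before $V_n$ is formed, at most $n-1$ units have been removed from this ball. So $v'(B_j(\delta))\ge(U(\delta)-n+1)_+$ for $\delta\le Q_n$. In particular, $V_n$ is formed in Step R2(b), and the proposal of $j$ at that moment lies in $B_j(Q_n)$. Hence the key of $V_n$ is at most the right-hand side of the claim.

Let $j'$ be the client that proposed $V_n$, and let $M$ be the radius of that proposal. By (1), every facility $i$ in its support has $c_{ij}\le c_{ij'}+M+Q_n$. Therefore $\omega_n(Q_n+M+\delta)\ge V_n(B_{j'}(\delta))$ for $\delta\ge0$. Since $g$ is decreasing, $g\le1$ and $g(1)=0$, the left-hand side is at most the key of $V_n$. ∎

**Part (b).** By Lemma 7 and $1-p\le g(p)\le1$, the facility drawn from $V_n$ has expected distance from $j$ equal to
$$\int_0^\infty(1-\omega_n(\delta))\,d\delta\le3(1+\varepsilon)Q_n.$$
Form one list from the numbers $Q_n$ and the numbers $c_{ij}$ with $i\in O$. Exactly $\lfloor u(B_j(\delta))\rfloor$ entries are at most $\delta$, so the $\ell$-th smallest entry is at most $\delta_\ell$. Distinct entries correspond to distinct facilities in $X$. Connecting $j$ to the facilities of the $k$ smallest entries proves (b).

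**Part (c).** We omit $j$ and $t$ from $k_j(t)$, $Y_j$, $Y_{j\ell}$, $\mu_{j\ell}$ and $R_{j\ell}(t)$, and we assume $k\ge1$. Put
$$b(\delta):=|O\cap B_j(\delta)|,\qquad L(\delta):=|\{\ell\le k\mid R_\ell\le\delta\}|,$$
$$K_\ell:=\int_0^{R_\ell}\bigl(1+g(Y_\ell(\delta)/t)\bigr)d\delta.$$
Both $R_\ell$ and $K_\ell$ are non-decreasing in $\ell$. Since $v_i\ge x_{ij}/t$ outside $O$ and $x_{ij}\le1$ on $O$,
$$t\,U(\delta)\ge(Y(\delta)-b(\delta))_+\ge\sum_{\ell>b(\delta)}Y_\ell(\delta).\tag{7}$$

We first charge bundles to slices. Consider each $n\ge1$ such that $L(\delta)-b(\delta)\ge n$ for some $\delta$. Let $\delta_n$ be the least such $\delta$, and put $\ell(n):=n+b(\delta_n)$. Then $\ell(n)$ is strictly increasing in $n$, $\ell(n)\le k$, and $R_{\ell(n)}\le\delta_n$.

If $\delta\le\delta_n$ and $Y_{\ell(n)}(\delta)>0$, then (7) gives $t\,U(\delta)\ge n-1+Y_{\ell(n)}(\delta)$. As $t\le1$, it follows that
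$$(U(\delta)-n+1)_+\ge Y_{\ell(n)}(\delta)/t\qquad(\delta\le\delta_n).$$
Taking $\delta=R_{\ell(n)}$ shows that $V_n$ exists and that $Q_n\le R_{\ell(n)}\le\delta_n$. Lemma 7 now yields
$$\int_{\delta_n}^\infty g(\omega_n(\delta))\,d\delta\le(1+\varepsilon)K_{\ell(n)}.\tag{8}$$

Let $\beta_\ell:=e^{-\mu_\ell/t}$ and $\beta:=e^{-1/t}$. Then $\beta_\ell=\beta$ for $\ell<k$, and $\beta_k\ge\beta$. Fix $\delta$ with $b(\delta)<k$. Apply Lemma 6 to $B_j(\delta)$, with indices $\ell=b(\delta)+1,\dots,k$ and $\lambda_\ell:=Y_\ell(\delta)/t$. This is allowed by (7).

Each of these indices with $\ell\le L(\delta)$ has $\lambda_\ell\ge1$, and we assign it the bundle $V_{L(\delta)+1-\ell}$. Every bundle $V_n$ used here satisfies $\delta_n\le\delta$. If index $k$ receives a bundle, that bundle is $V_1$. Using $e^{-\lambda_\ell}g(p)\le e^{-\lambda_\ell}-\beta_\ell+\beta_\ell g(p)$, we obtain
$$\begin{aligned}\mathbb E\bigl(k-|X\cap B_j(\delta)|\bigr)_+\le{}&\sum_{\ell=1}^k\Bigl(e^{-Y_\ell(\delta)/t}-\beta_\ell+\beta_\ell\mathbf 1[\delta<R_\ell]\Bigr)\\&+\beta\sum_ng(\omega_n(\delta))\mathbf 1[\delta\ge\delta_n]+(\beta_k-\beta)\,g(\omega_1(\delta))\mathbf 1[\delta\ge\delta_1].\end{aligned}$$
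Terms with undefined $\delta_n$ are omitted. All summands are non-negative, so the inequality also holds when $b(\delta)\ge k$.

By (8), the second line has integral at most
$$(1+\varepsilon)\Bigl(\beta\sum_{\ell=1}^kK_\ell+(\beta_k-\beta)K_k\Bigr)=(1+\varepsilon)\sum_{\ell=1}^k\beta_\ell K_\ell.$$
Since $\delta<R_\ell$ is equivalent to $Y_\ell(\delta)<t$, part (c) follows from (4) and the definition of $\Psi_t$.

**Part (d).** The draws $a_s$ and the coins are independent. We fix them one at a time by conditional expectations. By (4), it suffices to compute the distribution of $|S_1\cap B|$ when $B$ is a ball or a singleton and some of these variables are fixed.

For $s=0,\dots,N$, let $F_s$ consist of the facilities, including the dummy, outside $A_1\cup\dots\cup A_s$. We maintain a representation
$$|S_1\cap B|=\sum_{i\in F_s}\bigl(\nu_i+\eta_i\mathbf 1[i\in S_{s+1}]\bigr).$$
Here the pairs $(\nu_i,\eta_i)\in\{0,\dots,s\}\times\{0,1\}$ depend on disjoint sets of the draws and coins of bundles $1,\dots,s$, so they are independent. For $s=0$, take $(\nu_i,\eta_i)=(0,\mathbf 1[i\in B])$.

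To pass from $s-1$ to $s$, let $\nu$ be the sum of $\nu_i$ over $A_s\cup\{i_s\}$. The pair of $i_s$ becomes $(\nu+\eta_{i_s},\eta_{a_s})$ on heads and $(\nu+\eta_{a_s},\eta_{i_s})$ on tails. The other pairs in $F_s$ are unchanged. At the end, $|S_1\cap B|=\sum_{i\in F_N}\nu_i$.

All these distributions are obtained by polynomially many convolutions. Their entries are multilinear in the distributions of the draws and coins, so they have polynomial encoding length. ∎

### 4.2 Proof of Lemma 3

We have $\Psi_t(p,\mu)=\Psi_{t/\mu}(p/\mu,1)\ge0$ and $t_0/\mu\ge1/2.72$. It therefore suffices to prove
$$I(p):=\int_{1/2.72}^1\Psi_t(p,1)\,dt\le0.9949\,q\qquad(0\le p\le1,\ q:=1-p).$$
We have $I(p)\le I_1+I_2+I_3$, where
$$I_1:=\int_{1/2.72}^1(e^{-p/t}-e^{-1/t})\,dt,\qquad I_2:=2\int_p^1e^{-1/t}dt,\qquad I_3:=\int_p^1e^{-1/t}g(p/t)\,dt.$$

**Case 1: $q\le0.7$.** Expanding $e^{q/t}$ gives $I_1=\sum_{n\ge1}\gamma_nq^n$, where
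$$\gamma_n:=\frac1{n!}\int_1^{2.72}\sigma^{n-2}e^{-\sigma}d\sigma\qquad(n\ge0).$$
In terms of the exponential integral, $\gamma_1=E_1(1)-E_1(2.72)$, which lies in $[0.2006,0.2008]$. Integration by parts gives
$$\gamma_0\le0.1431,\qquad\gamma_2\le0.15101,\qquad\gamma_3\le0.0818,\qquad\gamma_4\le0.036.$$
Also, $\gamma_{n+1}\le2.72\,\gamma_n/(n+1)\le0.544\,\gamma_n$ for $n\ge4$. Hence
$$I_1\le0.2008\,q+0.15101\,q^2+0.0818\,q^3+0.059\,q^4.\tag{9}$$

For $I_2$, put $s:=1-t$ and $\sigma:=s/(1-s)$, so that $e^{-1/t}=e^{-1}e^{-\sigma}$. The identity
$$\Bigl(1-s-\frac{s^2}2\Bigr)\Bigl(1+\sigma+\frac{\sigma^2}2+\frac{\sigma^3}6\Bigr)=1+\frac{s^3(2-s)(1-2s)}{12(1-s)^3}$$
shows that $e^{-\sigma}\le1-s-s^2/2$ for $s\le1/2$. On $[0.5,0.7]$, the function $e^{-\sigma}$ is convex in $s$. It lies below the concave function $1-s-s^2/2+(s-\frac12)/4$ at both endpoints, and hence on the whole interval. Thus
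$$I_2\le\frac2e\Bigl(q-\frac{q^2}2-\frac{q^3}6+\frac{(q-\frac12)_+^2}8\Bigr).\tag{10}$$

For $I_3$, we use $1-e^{-\sigma}\le2\sigma/(2+\sigma)$ for $\sigma\ge0$, and $e^{-q}\le p+q^2/2$. These give
$$\frac{dI_3}{dq}=\int_p^1\frac p{t^2}e^{-q/t}dt=\frac pq\,e^{-q}\bigl(1-e^{-q^2/p}\bigr)\le\frac{pq\,e^{-q}}{p+q^2/2}\le q-q^2.$$
So $I_3\le q^2/2-q^3/3$. Adding (9) and (10), we get $I(p)\le q\,J(q)$, where
$$J(q):=0.9366+0.2832\,q-0.374\,q^2+0.059\,q^3+0.184\,(q-\tfrac12)_+^2.$$
For $q\le1/2$,
$$J(q)\le0.9366+0.2832\,q-0.3445\,q^2\le0.9366+\frac{0.2832^2}{4\cdot0.3445}<0.9949.$$
On $[0.5,0.7]$, the derivative $J'(q)=0.0992-0.38\,q+0.177\,q^2$ is convex and is negative at both endpoints. So $J$ decreases there, and the bound persists.

**Case 2: $p\le0.3$.** Since $g\le1$, we have $I(p)\le I_1+3\gamma_0$, and the right-hand side is convex in $p$. At $p=0$ it equals $1-1/2.72+2\gamma_0<0.92$. At $p=0.3$ it is less than $0.687<0.9949\cdot0.7$ by (9). Hence it is at most $0.9949(1-p)$ on $[0,0.3]$. ∎

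### 4.3 Proof of Lemma 4

**Part (a).** Put $\delta:=R_{j\ell}(t)$, so that $y(B_j(\delta))\ge\ell-1+\tau$. Let $b$ be the number of facilities in $B_j(\delta)$ with $y_i\ge2/3$. Each has $\hat u^\tau_i=1$, so we may assume that $n:=\ell-b\ge1$. Then $y(B'_j(\delta))\ge n-1+\tau$, and it suffices to show that $\hat u^\tau(B'_j(5\delta))\ge n$.

If $n\ge2$, this follows from $\frac32(n-1+\tau)\ge n$, which holds because $\tau\ge1/3$. If $n=1$ and $y(B'_j(5\delta))\ge2/3$, it is immediate.

In the remaining case, $B'_j(\delta)$ is an isolated ball of mass at least $\tau$. The ball selected in its class meets it and has radius at most $\delta$. By (1), that ball lies in $B'_j(3\delta)$. Before truncation it has mass at least $\frac32\tau+(1-\frac32\tau)=1$, and truncating entries at one preserves this lower bound.

**Part (b).** The vector $\frac32y$ contributes $(1-\frac32t_0)\mathrm{FC}\le0.4482\,\mathrm{FC}$. It remains to bound the cost of the added mass.

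Fix a class of isolated balls, and let $W$ be the union of its balls. Let $f^*(\tau)$ be the opening cost of the facility that receives extra mass in this class, or $0$ if there is none. For $\theta\ge0$, put
$$M(\theta):=y(\{i\in W\mid f_i>\theta\}).$$
If $f^*(\tau)>\theta$, then every facility of the selected ball costs more than $\theta$, and so $\tau\le M(\theta)$. Hence
$$H(\theta):=\int_{t_0}^{2/3}\Bigl(1-\frac32\tau(t)\Bigr)\mathbf 1[f^*(\tau(t))>\theta]\,dt$$
vanishes if $M(\theta)<t_0$. Otherwise, let $m:=\min\{M(\theta),2/3\}$. By (6) and the arithmetic–geometric mean inequality,
$$\begin{aligned}H(\theta)&\le\varepsilon+\int_{t_0}^m\Bigl(1-\frac32t\Bigr)dt=\varepsilon+m\Bigl(1-\frac34m-\frac{t_0-\frac34t_0^2}m\Bigr)\\&\le\varepsilon+m\Bigl(1-\sqrt{3t_0-\tfrac94t_0^2}\Bigr)\le\varepsilon+0.1061\,m\le0.1062\,M(\theta).\end{aligned}$$

Integrating over $\theta$ shows that this class contributes at most $0.1062\sum_{i\in W}f_iy_i$. The sets $W$ of different classes are disjoint. The total is therefore at most $(0.4482+0.1062)\mathrm{FC}=0.5544\,\mathrm{FC}$. ∎

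## 5 Conclusion

We obtained a deterministic ratio below $e/(e-1)$ for metric fault-tolerant facility location with non-negative, finite-valued L$^\natural$-convex penalties, and in particular with submodular penalties. The same number bounds the integrality gap of (3).

Ordinary facility location is the special case with unit requirements and large linear penalties, so the lower bound $\alpha_*\approx1.463$ applies. Whether $\alpha_*$ can be attained for the present problem remains open. It would also be useful to match our ratio with a combinatorial algorithm.

## References

[1] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput.* 39, 2010.

[2] J. Byrka, A. Srinivasan and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. *IPCO*, 2010. arXiv:1003.1295.

[3] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.* 33, 2003.

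[4] D. Du, R. Lu and D. Xu. A primal-dual approximation algorithm for the facility location problem with submodular penalties. *Algorithmica* 63, 2012.

[5] D. Dubhashi, J. Jonasson and D. Ranjan. Positive influence and negative dependence. *Combin. Probab. Comput.* 16, 2007.

[6] J. Geunes, R. Levi, H. E. Romeijn and D. B. Shmoys. Approximation algorithms for supply chain planning and logistics problems with market choice. *Math. Program.* 130, 2011.

[7] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[8] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms* 31, 1999.

[9] Y. Guo and Q. Li. Approximation algorithms for the fault-tolerant facility location problem with submodular penalties. *J. Comb. Optim.*, 2024. (Cited from memory and not used in the proofs.)

[10] M. Hajiaghayi, W. Hu, J. Li, S. Li and B. Saha. A constant factor approximation algorithm for fault-tolerant k-median. *SODA*, 2014.

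[11] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[12] A. Hayrapetyan, C. Swamy and É. Tardos. Network design for information networks. *SODA*, 2005.

[13] K. Jain and V. V. Vazirani. An approximation algorithm for the fault tolerant metric facility location problem. *Algorithmica* 38, 2003.

[14] N. Kamiyama. The fault-tolerant facility location problem with submodular penalties. MI Preprint 2013-15, Kyushu University, 2013.

[15] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inform. Comput.* 222, 2013.

[16] Y. Li, D. Du, N. Xiu and D. Xu. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica* 73, 2015.

[17] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[18] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

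[19] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[20] L. Yan and M. Chrobak. LP-rounding algorithms for the fault-tolerant facility placement problem. arXiv:1205.1281, 2012.
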